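\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hU}{\widehat{\Upsilon}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\allowdisplaybreaks

\begin{document}

\title{An elementary proof of the geometric R\'enyi bound on the forward
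classical capacity of bipartite quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding \textit{et al}.~proved that the Belavkin--Staszewski
$\Upsilon$-information of a finite-dimensional bipartite quantum channel is a
strong converse bound on its forward classical capacity, and they gave a
corresponding $n$-shot bound in terms of the geometric R\'enyi relative
entropy. The same bounds hold for a point-to-point channel assisted by
classical feedback. We give a short, self-contained proof of these results.
The channel is written as an instrument whose outcomes carry a classical
likelihood ratio, and the converse then follows from H\"older's inequality for
random variables. No chain rule, data-processing inequality, or operator
convexity is used. The $n$-shot bound is obtained with the original constants,
for every R\'enyi order $\alpha>1$.
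\end{abstract}

\tableofcontents

\section{Introduction}

Feedback does not increase the capacity of a classical memoryless channel
\cite{S56}. Classical feedback is equally useless for an entanglement-breaking
quantum channel \cite{BN05}, but it can greatly increase the classical
capacity of other quantum channels \cite{SS09}. A related problem is to find
the rate at which Alice can send bits to Bob over a bipartite channel, to
which both parties give an input and from which both receive an output
\cite{BHLS03}. In either setting, a converse has to cover adaptive protocols
with arbitrarily large quantum memories.

For unassisted point-to-point communication, Wang, Xie, and Duan \cite{WXD18}
found a strong converse bound given by a semi-definite program $\beta$. Wang,
Fang, and Tomamichel \cite{WFT19} introduced the $\Upsilon$-information, a
divergence from the channel to the set of maps with $\beta\leq1$, and Fang and
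Fawzi \cite{FF21} studied its geometric R\'enyi version $\hU_\alpha$. Ding,
Khatri, Quek, Shor, Wang, and Wilde \cite{DKQ} extended these measures to
bipartite channels. Their main result \cite[Theorems~20--23]{DKQ} is that a
protocol sending one of $M$ messages with error $\varepsilon<1$, by means of
$n$ uses of a finite-dimensional channel $\cN$, obeys
\begin{equation}
\log_2M\leq n\hU_\alpha(\cN)+\frac{\alpha}{\alpha-1}
\log_2\frac{1}{1-\varepsilon}
\label{eq:intro}
\end{equation}
for $\alpha\in(1,2]$, and that the Belavkin--Staszewski version $\hU(\cN)$
bounds the strong converse capacity. Here $\cN$ is either a bipartite channel
or a point-to-point channel assisted by classical feedback.

The proof in \cite{DKQ} (see also \cite[Chapter~18]{KLW}) shows that
$\log_2\beta$ and $\hU_\alpha$ are stable under adding memories, vanish on
local and feedback channels, and are subadditive under composition. For
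$\hU_\alpha$, subadditivity rests on the chain rule of \cite{FF21}. A
hypothesis testing bound then gives \eqref{eq:intro}, and a uniform continuity
estimate \cite[Appendix~B]{DKQ} gives the limit $\alpha\to1$.

Later work offers replacements for some of these steps. Berta and Tomamichel
\cite{BT22} derived the chain rule from data processing and Matsumoto's
reverse test \cite{M10,M13}, applied to the input states. Huang and Wilde
\cite{HW26} used the operator Jensen inequality to bound the output divergence
of a general multi-slot process, and they deduced communication converses for
processes that preserve a comparison condition. Both arguments retain a
monotonicity theorem for a quantum divergence. One can also reach the
asymptotic bound, in a stronger regularized form, by combining
\cite[Corollary~25]{DKQ} with the recently proved continuity of the
regularized sandwiched R\'enyi channel divergence \cite{GJL26,WY26,SS26}. That
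route relies on considerably deeper results.

In this paper, we prove the main result of \cite{DKQ} directly from the
definitions, in three steps:
\begin{enumerate}
\item The success probability is multilinear in the channel uses. Expanding it
shows that it is at most $1/M$ when $\cN$ is replaced by a completely positive
map $\cM$ with $\beta(\cM)\leq1$ (Proposition~\ref{prop:beta}).
\item If the divergence between $\cN$ and $\cM$ is finite, then the two maps
have the same Kraus operators up to scalar weights. The Kraus index is a
classical random variable, and the weight acts as a likelihood ratio
(Proposition~\ref{prop:instrument}).
\item H\"older's inequality, applied to the product of the $n$ weights,
compares the two success probabilities (Proposition~\ref{prop:holder}).
\end{enumerate}
A quantum divergence is evaluated only for a single channel use, so it never
has to be tracked through the protocol. The limit $\alpha\to1$ becomes a
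Taylor expansion of finitely many numbers. The only matrix analysis needed is
the spectral theorem and the singular value decomposition, which is why the
restriction $\alpha\leq2$ does not appear.

Each step has antecedents. The first condenses
\cite[Propositions~3--6 and~18]{DKQ}, which build on \cite{WXD18}; our
expansion is an $n$-fold form of the sign argument in
\cite[Proposition~6]{DKQ}. The common Kraus decomposition is the
finite-dimensional Radon--Nikodym theorem for completely positive maps
\cite{A69,BS86,R03}. It is also Matsumoto's reverse test applied to Choi
operators (see \cite{RKV25} for the related unraveling of two states into
common pure states). The moment bounds in the second step amount to one
direction of the closed formulas in \cite[Lemma~5]{FF21}. The third step is
the classical Arimoto converse \cite{A73}, whose extension to feedback is
treated in \cite{PV10}. What we add is the observation that the reverse test,
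applied once to the channel, can be run as an instrument inside the protocol,
so that the classical argument suffices.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:measures} recalls
the measures and proves the first two steps. Section~\ref{sec:apps} contains
the third step and the capacity bounds. Section~\ref{sec:example} treats the
erasure channel, and Section~\ref{sec:conclusion} concludes.

\section{Notation}
\label{sec:notation}

All systems are finite dimensional and have a fixed orthonormal basis, which
is a product basis for composite systems. Inverses and logarithms of operators
are taken on their supports, and identity maps are usually suppressed. For
$R\simeq A$, put $|\Gamma\rangle\coloneqq\sum_i|i\rangle_R|i\rangle_A$. A
linear map $\cX$ with input $A$ is determined by its Choi operator
$\Gamma^{\cX}\coloneqq\cX(\proj{\Gamma})$, in which we relabel $R$ as $A$. We
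write $\cX\geq0$ if $\cX$ is completely positive, or equivalently, if
$\Gamma^{\cX}\geq0$. An instrument is a finite family of completely positive
maps whose sum is trace preserving.

In a bipartite map $\cX_{AB\to A'B'}$, Alice holds $A$ and $A'$, and Bob holds
$B$ and $B'$. Any of these systems may be trivial. With $T$ denoting the
transpose, we set
\begin{equation}
\cX^\tau\coloneqq T_{B'}\circ\cX\circ T_B .
\end{equation}
The Choi operator of $\cX^\tau$ is $T_{BB'}(\Gamma^{\cX})$. Since $T\circ T$
is the identity, we have $(\cY\circ\cX)^\tau=\cY^\tau\circ\cX^\tau$, and
$\tau$ commutes with tensoring by the identity map on a memory of either
party.

\section{Measures of forward classical communication}
\label{sec:measures}

\subsection{Basic measure}

\begin{definition}[\cite{DKQ}]
\label{def:beta}
For a completely positive map $\cM_{AB\to A'B'}$, let $\beta(\cM)$ be the
infimum of $\Vert\Tr_{A'B'}[S]\Vert_\infty$ over Hermitian operators $S$ and
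$V$ on $AA'BB'$ such that
\begin{gather}
T_{BB'}(V\pm\Gamma^{\cM})\geq0,\qquad S\pm V\geq0,\label{eq:beta-1}\\
\Tr_{A'}[S]=I_A\otimes\Tr_{AA'}[S]/d_A.\label{eq:beta-2}
\end{gather}
\end{definition}

Let us restate the constraints in terms of maps. Take a feasible pair $(S,V)$
with objective value $\lambda$. Then $S\geq0$, and so
$G\coloneqq\Tr_{AA'}[S]/d_A\geq0$. Let $\cS$, $\cV$, and $\cG_{B\to B'}$ be
the maps with Choi operators $S$, $V$, and $G$. Then $\cG\geq0$, and
\eqref{eq:beta-1}--\eqref{eq:beta-2} read
\begin{gather}
(\cV\pm\cM)^\tau\geq0,\qquad\cS\pm\cV\geq0,\label{eq:order}\\
\Tr_{A'}\circ\,\cS=\cG\circ\Tr_A.\label{eq:ns}
\end{gather}
Moreover, $\lambda=\Vert\Tr_{B'}[G]\Vert_\infty$ by \eqref{eq:beta-2}, so that
for all $Y_B\geq0$,
\begin{equation}
\Tr[\cG(Y)]=\Tr[T_B(Y)\Tr_{B'}[G]]\leq\lambda\Tr[Y].
\label{eq:growth}
\end{equation}

\subsection{The basic measure bounds the success probability}
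\label{sec:circuits}

Call a bipartite channel $\cL_{AB\to A'B'}$ \emph{free} if
\begin{equation}
\cL^\tau\geq0\quad\text{and}\quad\Tr_{A'}\circ\,\cL=\cF\circ\Tr_A
\label{eq:free}
\end{equation}
for some channel $\cF_{B\to B'}$. Both conditions are preserved by composition
and by tensoring with identity maps on local memories. A product
$\cE\otimes\cF$ of local channels is free, because $T\circ\cF\circ T$ is the
channel obtained by complex conjugating the Kraus operators of $\cF$. The
classical feedback channel
\begin{equation}
\overline{\Delta}_{B\to A'}(Y)\coloneqq
\sum_i\langle i|Y|i\rangle\,\proj{i}_{A'}
\end{equation}
is free, because $\overline{\Delta}\circ T_B=\overline{\Delta}$ and
$\Tr_{A'}\circ\,\overline{\Delta}=\Tr_B$.

An \emph{$(n,M)$ circuit} is a sequence of free channels $\cL_0,\ldots,\cL_n$
separated by $n$ slots. The only input of $\cL_0$ is an $M$-dimensional system
$\hat A$ of Alice, and the only output of $\cL_n$ is an $M$-dimensional system
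$\hat B$ of Bob. Each slot takes a linear map $\cX_i$ from $AB$ to $A'B'$,
which acts alongside local memories of arbitrary size. Define
\begin{equation}
\cC\coloneqq\cL_n\circ\cX_n\circ\cdots\circ\cL_1\circ\cX_1\circ\cL_0
\label{eq:circuit}
\end{equation}
and
\begin{equation}
P(\cX_1,\ldots,\cX_n)\coloneqq\frac1M\sum_{m=1}^M
\langle m|\,\cC(\proj{m})\,|m\rangle .
\end{equation}
The function $P$ is linear in each argument. We abbreviate
$P[\cX]\coloneqq P(\cX,\ldots,\cX)$. For a channel $\cN$, the number $P[\cN]$
is the probability that Bob, by measuring $\hat B$, recovers a uniformly
random message.

\begin{proposition}[Comparison maps]
\label{prop:beta}
For every $(n,M)$ circuit and every completely positive map
$\cM_{AB\to A'B'}$,
\begin{equation}
P[\cM]\leq\beta(\cM)^n/M .
\end{equation}
\end{proposition}

\begin{IEEEproof}
If every $\cX_i\geq0$, then $\cC\geq0$, and so $P(\cX_1,\ldots,\cX_n)\geq0$.
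The value of $P$ is also non-negative if every $\cX_i^\tau\geq0$. Indeed,
$T_{\hat B}\circ\cC=\cC^\tau$ is then a composition of completely positive
maps, and $T_{\hat B}$ does not change diagonal entries.

Take $\cS$, $\cV$, $\cG$, and $\lambda$ as in
\eqref{eq:order}--\eqref{eq:growth}. It suffices to show that
\begin{equation}
P[\cM]\leq P[\cV]\leq P[\cS]\leq\lambda^n/M .
\label{eq:three}
\end{equation}
Put $\cY_{\pm1}\coloneqq(\cV\pm\cM)/2$, so that $\cM=\cY_{1}-\cY_{-1}$,
$\cV=\cY_{1}+\cY_{-1}$, and $\cY_{\pm1}^\tau\geq0$. By multilinearity and the
non-negativity just shown,
\begin{align}
P[\cM]&=\sum_{s\in\{\pm1\}^n}s_1\cdots s_n\,P(\cY_{s_1},\ldots,\cY_{s_n})\\
&\leq\sum_{s\in\{\pm1\}^n}P(\cY_{s_1},\ldots,\cY_{s_n})=P[\cV].
\end{align}
The same expansion with the completely positive maps $(\cS\pm\cV)/2$ gives
$P[\cV]\leq P[\cS]$.

Now put $\cS$ in every slot. Alice has no final output, so we may append a
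trace over her systems to \eqref{eq:circuit}. Moving this trace to the input
by means of \eqref{eq:ns} and \eqref{eq:free} gives
\begin{equation}
\cC=\cF_n\circ\cG\circ\cdots\circ\cF_1\circ\cG\circ\cF_0\circ\Tr_{\hat A},
\end{equation}
where the $\cF_i$ are channels on Bob's systems. Hence
$\xi\coloneqq\cC(\proj{m})$ does not depend on $m$, and $P[\cS]=\Tr[\xi]/M$.
Applying \eqref{eq:growth} to the marginal on $B$ at each of the $n$ uses of
$\cG$ gives $\Tr[\xi]\leq\lambda^n$.
\end{IEEEproof}

\subsection{Related measures and a classical likelihood ratio}

Let $\omega$ be a state and let $\sigma\geq0$. If
$\supp\omega\subseteq\supp\sigma$, put
$L\coloneqq\sigma^{-1/2}\omega\sigma^{-1/2}$. The geometric R\'enyi relative
entropy of order $\alpha>1$ and the Belavkin--Staszewski relative entropy are
\begin{align}
\hD_\alpha(\omega\Vert\sigma)&\coloneqq
\frac{1}{\alpha-1}\log_2\Tr[\sigma L^\alpha],\label{eq:geo}\\
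\hD(\omega\Vert\sigma)&\coloneqq\Tr[\sigma L\log_2L].\label{eq:bs}
\end{align}
Both are $+\infty$ if the support condition fails. The expression
\eqref{eq:bs} equals the one used in \cite{DKQ}, namely
$\Tr[\omega\log_2(\omega^{1/2}\sigma^{-1}\omega^{1/2})]$. To see this, put
$W\coloneqq\sigma^{-1/2}\omega^{1/2}$. Then $L=WW^\dag$ and
$W^\dag\sigma W=\omega$, and the singular value decomposition gives
$L\log_2L=W\log_2(W^\dag W)W^\dag$.

\begin{definition}[\cite{DKQ}]
For a bipartite channel $\cN$ and a completely positive map $\cM$, both from
$AB$ to $A'B'$, let
\begin{align}
\hD_\alpha(\cN\Vert\cM)&\coloneqq\sup_{\psi_{RAB}}
\hD_\alpha(\cN(\psi)\Vert\cM(\psi)),\\
\hU_\alpha(\cN)&\coloneqq\inf_{\cM\geq0:\ \beta(\cM)\leq1}
\hD_\alpha(\cN\Vert\cM),\label{eq:ups}
\end{align}
where the supremum is over states with an arbitrary reference system $R$.
Define $\hD(\cN\Vert\cM)$ and $\hU(\cN)$ in the same way from $\hD$.
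\end{definition}

A maximally entangled input shows that both channel divergences are infinite
unless
\begin{equation}
\supp\Gamma^{\cN}\subseteq\supp\Gamma^{\cM}.
\label{eq:supp}
\end{equation}
Thus only maps that satisfy \eqref{eq:supp} matter in \eqref{eq:ups}.

\begin{proposition}[Likelihood ratio]
\label{prop:instrument}
Let a channel $\cN$ and a completely positive map $\cM$ satisfy
\eqref{eq:supp}. There are an instrument $\{\cN_x\}_x$ and numbers $t_x>0$
such that
\begin{equation}
\sum_x\cN_x=\cN,\qquad\cM-\sum_xt_x^{-1}\cN_x\geq0,
\label{eq:decomp}
\end{equation}
and such that, for every state $\rho_{AB}$ and every $\alpha>1$,
\begin{align}
\sum_x\Tr[\cN_x(\rho)]\,t_x^{\alpha-1}&\leq
2^{(\alpha-1)\hD_\alpha(\cN\Vert\cM)},\label{eq:moment}\\
\sum_x\Tr[\cN_x(\rho)]\log_2t_x&\leq\hD(\cN\Vert\cM).\label{eq:mean}
\end{align}
\end{proposition}

\begin{IEEEproof}
Choose an orthonormal basis $\{|u_x\rangle\}_{x=1}^r$ of $\supp\Gamma^{\cM}$
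that diagonalizes $(\Gamma^{\cM})^{-1/2}\Gamma^{\cN}(\Gamma^{\cM})^{-1/2}$,
with eigenvalues $t_x\geq0$. Define operators $K_x$ from $AB$ to $A'B'$ by
$K_x|\Gamma\rangle=(\Gamma^{\cM})^{1/2}|u_x\rangle$. They are linearly
independent. Comparing Choi operators and using \eqref{eq:supp}, we find that
\begin{equation}
\cM(\cdot)=\sum_{x=1}^rK_x(\cdot)K_x^\dag,\quad
\cN(\cdot)=\sum_{x=1}^rt_xK_x(\cdot)K_x^\dag .
\end{equation}
So the maps $\cN_x(\cdot)\coloneqq t_xK_x(\cdot)K_x^\dag$, for those $x$ with
$t_x>0$, satisfy \eqref{eq:decomp}.

The left-hand sides of \eqref{eq:moment} and \eqref{eq:mean} are continuous in
$\rho$, so we may assume that $\rho$ is invertible. Let $|\psi\rangle_{RAB}$
purify $\rho$. Then $K|\psi\rangle=0$ forces $K=0$, and so the vectors
$|v_x\rangle\coloneqq K_x|\psi\rangle$, $1\leq x\leq r$, are linearly
independent. The outputs $\sigma\coloneqq\cM(\psi)$ and
$\omega\coloneqq\cN(\psi)$ are
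\begin{equation}
\sigma=\sum_{x=1}^r\proj{v_x},\qquad\omega=\sum_{x=1}^rt_x\proj{v_x}.
\end{equation}
The $r$ vectors $|e_x\rangle\coloneqq\sigma^{-1/2}|v_x\rangle$ satisfy
$\sum_x\proj{e_x}=I$ on the $r$-dimensional space $\supp\sigma$, and hence
they are orthonormal. Therefore
$L=\sigma^{-1/2}\omega\sigma^{-1/2}=\sum_xt_x\proj{e_x}$ is a spectral
decomposition. Since $\langle e_x|\sigma|e_x\rangle=\langle v_x|v_x\rangle
=\Tr[K_x\rho K_x^\dag]$, every function $f$ with $f(0)=0$ satisfies
\begin{equation}
\Tr[\sigma f(L)]=\sum_{x:\,t_x>0}\Tr[\cN_x(\rho)]\,\frac{f(t_x)}{t_x}.
\end{equation}
Taking $f(t)=t^\alpha$ and $f(t)=t\log_2t$ shows that the left-hand sides of
\eqref{eq:moment} and \eqref{eq:mean} equal
$2^{(\alpha-1)\hD_\alpha(\omega\Vert\sigma)}$ and $\hD(\omega\Vert\sigma)$.
The claim follows because the channel divergences are suprema over $\psi$.
\end{IEEEproof}

\section{Applications}
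\label{sec:apps}

\subsection{Forward classical capacity of a bipartite channel}

An \emph{$(n,M,\varepsilon)$ protocol} for a bipartite channel $\cN$ is an
$(n,M)$ circuit with $P[\cN]\geq1-\varepsilon$. Let $R_*^{n,\varepsilon}(\cN)$
be the supremum of $\frac1n\log_2M$ over these protocols, and define the
strong converse capacity
\begin{equation}
\widetilde R_*(\cN)\coloneqq\sup_{\varepsilon\in(0,1)}\limsup_{n\to\infty}
R_*^{n,\varepsilon}(\cN).
\label{eq:sc}
\end{equation}

This class contains the communication and randomness transmission protocols of
\cite[Section~IV-A]{DKQ}. In those protocols, each $\cL_i$ is a product of
local channels, and hence is free. Their error criteria require, at a minimum,
that
\begin{equation}
\tfrac12\Vert\cC(\overline{\Phi}_{R\hat A})-\overline{\Phi}_{R\hat B}\Vert_1
\leq\varepsilon,
\label{eq:error}
\end{equation}
where $\overline{\Phi}\coloneqq\frac1M\sum_m\proj{m}\otimes\proj{m}$ and $\cN$
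fills every slot of $\cC$. The projector $\sum_m\proj{m}\otimes\proj{m}$ has
expectations $P[\cN]$ and $1$ in the two states, so \eqref{eq:error} implies
$P[\cN]\geq1-\varepsilon$. The capacities defined in \cite{DKQ} thus satisfy
\begin{equation}
C^{n,\varepsilon}\leq R^{n,\varepsilon}\leq R_*^{n,\varepsilon},\qquad
C\leq\widetilde C\leq\widetilde R\leq\widetilde R_*,
\end{equation}
and it is enough to bound the starred quantities. Both bounds come from the
next inequality.

\begin{proposition}[Change of measure]
\label{prop:holder}
Let $\cN$ be a bipartite channel, and let $\cM\geq0$ satisfy
$\beta(\cM)\leq1$. Suppose that an instrument $\{\cN_x\}_x$ and numbers
$t_x>0$ satisfy \eqref{eq:decomp}. For $\delta>0$, put
\begin{equation}
q(\delta)\coloneqq\max_{\rho}\sum_x\Tr[\cN_x(\rho)]\,t_x^\delta,
\end{equation}
where the maximum is over states on $AB$. Then every $(n,M)$ circuit satisfies
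\begin{equation}
P[\cN]^{1+\delta}\leq M^{-\delta}q(\delta)^n.
\label{eq:key}
\end{equation}
Consequently, for all $\varepsilon\in[0,1)$,
\begin{equation}
R_*^{n,\varepsilon}(\cN)\leq\frac{\log_2q(\delta)}{\delta}
+\frac{1+\delta}{n\delta}\log_2\frac{1}{1-\varepsilon}.
\label{eq:rate}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Run the circuit on a uniformly random message, with the instrument in every
slot, and measure $\hat B$ at the end. The outcomes $X_1,\ldots,X_n$ of the
instrument are recorded but are not shown to Alice or Bob. Let $E$ be the
event that Bob's result equals the message. Then
\begin{equation}
\Pr[E,\,X_1=x_1,\ldots,X_n=x_n]=P(\cN_{x_1},\ldots,\cN_{x_n}).
\label{eq:joint}
\end{equation}
Summing over the outcomes gives $\Pr[E]=P[\cN]$.

Put $Z\coloneqq t_{X_1}\cdots t_{X_n}$ and
$\cM'\coloneqq\sum_xt_x^{-1}\cN_x$. By \eqref{eq:joint} and multilinearity,
\begin{equation}
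\mathbb{E}[\mathbf{1}_E/Z]=P[\cM']\leq P[\cM]\leq1/M.
\label{eq:first}
\end{equation}
For the first inequality, expand $\cM=\cM'+(\cM-\cM')$ in each slot. Both
summands are completely positive, so every term is non-negative. The second
inequality is Proposition~\ref{prop:beta}.

Conditioned on the values of $X_1,\ldots,X_{i-1}$, the systems $AB$ entering
slot $i$ are in some state $\rho$, and $X_i$ equals $x$ with probability
$\Tr[\cN_x(\rho)]$. Hence
$\mathbb{E}[t_{X_i}^\delta\,|\,X_1,\ldots,X_{i-1}]\leq q(\delta)$. Applying
this for $i=n,\ldots,1$ gives
\begin{equation}
\mathbb{E}[Z^\delta]\leq q(\delta)^n.
\label{eq:second}
\end{equation}

Since $\mathbf{1}_E=(\mathbf{1}_E/Z)^{\delta/(1+\delta)}
(Z^\delta)^{1/(1+\delta)}$, H\"older's inequality gives
\begin{equation}
\Pr[E]^{1+\delta}\leq\mathbb{E}[\mathbf{1}_E/Z]^{\delta}\;
\mathbb{E}[Z^\delta].
\end{equation}
Together with \eqref{eq:first} and \eqref{eq:second}, this proves
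\eqref{eq:key}. Substituting $P[\cN]\geq1-\varepsilon$ and taking logarithms
gives \eqref{eq:rate}.
\end{IEEEproof}

\begin{theorem}
\label{thm:nshot}
Let $\cN_{AB\to A'B'}$ be a finite-dimensional bipartite channel. For all
$n\in\mathbb{N}$, $\varepsilon\in[0,1)$, and $\alpha>1$,
\begin{equation}
R_*^{n,\varepsilon}(\cN)\leq\hU_\alpha(\cN)
+\frac{\alpha}{n(\alpha-1)}\log_2\frac{1}{1-\varepsilon}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $\cM\geq0$ that satisfies $\beta(\cM)\leq1$ and \eqref{eq:supp}, and take
the instrument from Proposition~\ref{prop:instrument}. With
$\delta=\alpha-1$, the bound \eqref{eq:moment} says that
$\delta^{-1}\log_2q(\delta)\leq\hD_\alpha(\cN\Vert\cM)$. Insert this into
\eqref{eq:rate} and take the infimum over $\cM$.
\end{IEEEproof}

\begin{theorem}
\label{thm:sc}
Every finite-dimensional bipartite channel $\cN_{AB\to A'B'}$ satisfies
\begin{equation}
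\widetilde R_*(\cN)\leq\hU(\cN).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $\cM$ and the instrument as in the previous proof. Put
$c\coloneqq\max_x|\ln t_x|$, which is finite, and take $\delta>0$ with
$c\delta\leq1$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, we have
$t_x^\delta\leq1+\delta\ln t_x+c^2\delta^2$. By \eqref{eq:mean},
\begin{equation}
\ln q(\delta)\leq q(\delta)-1\leq
\delta\,\hD(\cN\Vert\cM)\ln2+c^2\delta^2 .
\end{equation}
Letting $n\to\infty$ in \eqref{eq:rate} therefore gives
\begin{equation}
\widetilde R_*(\cN)\leq\frac{\log_2q(\delta)}{\delta}
\leq\hD(\cN\Vert\cM)+\frac{c^2\delta}{\ln2}.
\end{equation}
Now let $\delta\to0$, and then take the infimum over $\cM$.
\end{IEEEproof}

\medskip
Theorems~\ref{thm:nshot} and~\ref{thm:sc} contain
\cite[Theorems~20 and~21]{DKQ}.

\begin{remark}
The slots may hold different channels $\cN^{(1)},\ldots,\cN^{(n)}$, as in
\cite[Section~IV-B]{DKQ}. Choose a comparison map, a feasible pair, and an
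instrument separately for each slot. The proofs are unchanged, except that
$\lambda^n$ in \eqref{eq:three} and $q(\delta)^n$ in \eqref{eq:second} become
products over the slots. This gives \eqref{eq:intro} with
$\sum_i\hU_\alpha(\cN^{(i)})$ in place of $n\hU_\alpha(\cN)$.
\end{remark}

\subsection{Classical capacity of a point-to-point channel assisted by
classical feedback}

A point-to-point channel $\cN_{A\to B'}$ is a bipartite channel with $B$ and
$A'$ trivial. In this case \eqref{eq:beta-2} says that $S=I_A\otimes G_{B'}$,
and the objective value is $\Tr[G]$. So $\beta$ is the measure of
\cite{WXD18}, and $\hU_\alpha$ and $\hU$ are the point-to-point measures used
in \cite{FF21,DKQ}.

In a feedback-assisted protocol, Bob sends Alice a classical message of
arbitrary finite size before each use of $\cN$, and both parties apply local
channels between transmissions. Let $C_\leftarrow^{n,\varepsilon}(\cN)$ be the
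optimal rate with $n$ uses of $\cN$ and error at most $\varepsilon$, as in
\cite[Section~IV-B]{DKQ}. Define $\widetilde C_\leftarrow(\cN)$ from it as in
\eqref{eq:sc}. The next statement contains \cite[Theorems~22 and~23]{DKQ}.

\begin{theorem}
\label{thm:feedback}
Let $\cN_{A\to B'}$ be a finite-dimensional channel. For all
$n\in\mathbb{N}$, $\varepsilon\in[0,1)$, and $\alpha>1$,
\begin{align}
C_\leftarrow^{n,\varepsilon}(\cN)&\leq\hU_\alpha(\cN)
+\frac{\alpha}{n(\alpha-1)}\log_2\frac{1}{1-\varepsilon},\\
\widetilde C_\leftarrow(\cN)&\leq\hU(\cN).
\end{align}
\end{theorem}

\begin{IEEEproof}
The operations before, between, and after the uses of $\cN$ are compositions
of local channels and classical feedback channels, so they are free. The error
criterion implies \eqref{eq:error}. Hence
$C_\leftarrow^{n,\varepsilon}(\cN)\leq R_*^{n,\varepsilon}(\cN)$, and
Theorems~\ref{thm:nshot} and~\ref{thm:sc} apply.
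\end{IEEEproof}

\section{Example: the erasure channel}
\label{sec:example}

The instrument has a familiar meaning for the erasure channel with input
dimension $d$ and erasure probability $p$. With $|e\rangle$ orthogonal to the
input space, consider
\begin{align}
\cN(Y)&\coloneqq(1-p)Y+p\Tr[Y]\proj{e},\\
\cM(Y)&\coloneqq\frac{1-p}{d}\,Y+p\Tr[Y]\proj{e}
\end{align}
(compare \cite[Section~VI]{WFT19}). Put
$G\coloneqq(1-p)I_d/d+p\proj{e}$ and $S=V=I_A\otimes G$. This pair is feasible
in Definition~\ref{def:beta}, because the partial transpose of $\proj{\Gamma}$
is the swap operator, whose eigenvalues are $\pm1$. So
$\beta(\cM)\leq\Tr[G]=1$.

The two summands of $\cN$ form an instrument that satisfies
\eqref{eq:decomp}, with weights $d$ and $1$. Its outcome records whether an
erasure occurred, and $Z=d^{\,k}$, where $k$ is the number of unerased
transmissions. Here $q(\delta)=(1-p)d^\delta+p$. Letting $n\to\infty$ and then
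$\delta\to0$ in \eqref{eq:rate} gives
\begin{equation}
\widetilde C_\leftarrow(\cN)\leq(1-p)\log_2d .
\end{equation}
Classical erasure codes achieve this rate. We thus recover the strong converse
of \cite{DKQ} for this channel, without a symmetry argument. A
finite-blocklength analysis with feedback can be found in \cite{W26}.

\section{Conclusion}
\label{sec:conclusion}

We have derived the geometric R\'enyi and Belavkin--Staszewski capacity bounds
of \cite{DKQ} from a multilinear expansion, a common Kraus decomposition, and
H\"older's inequality. We have not reproved the refinements in
\cite[Sections~V and~VI]{DKQ}, which use the sandwiched R\'enyi relative
entropy. It would be interesting to know whether they admit an equally direct
treatment.

The measure $\beta$ enters the argument only through the last inequality in
\eqref{eq:first}. The same method should therefore be useful for other
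adaptive tasks in which a class of comparison maps is known to pass the final
test with small probability.

\end{document}
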